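\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\newcommand{\fl}[1]{\langle #1\rangle}

\begin{document}

\title{Success functions in finite contests:\\ single crossing and independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study anonymous contest success functions with a finite, variable number of agents and of identical prizes. When the number of agents is unbounded, continuity and three axioms characterize the rank-order tournaments whose performances are independent and have monotone likelihood ratios. The key axiom is a single-crossing property; neither independence nor an underlying ranking is assumed. The result has a counterpart for bounded populations. If the axioms hold up to $N$ agents and efforts lie in a compact interval, then one tournament with independent performances, possibly without monotone likelihood ratios, matches all $n$-agent winning probabilities to within $C^n(\log N)^2/N$, where $C$ is universal. With $d$ effort levels the error is at most $C^nd^2/N$, and the order $1/N$ cannot be improved.
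\end{abstract}

\bigskip

\begin{quote}
``This paper analyzes compensation schemes which pay according to an individual's ordinal rank in an organization rather than his output level.''

\hfill In: \emph{Rank-order tournaments as optimum labor contracts}, Edward P. Lazear and Sherwin Rosen, Journal of Political Economy 1981
\end{quote}

\newpage
\section{Introduction}

Most models of noisy competition use one of two \emph{Contest Success Functions (CSFs)}. One is the Tullock lottery, axiomatized by \citet{skaperdas}. The other is the tournament of \citet{lr}, in which every agent draws a performance independently and the best performers win. The noise in a tournament is unobserved and its distribution is a free parameter, so it is far from clear what this model assumes about winning probabilities.

\citet{ac} answer that question for a continuum of agents. There the performance needed to win is a deterministic cutoff, and the model is essentially characterized by Co-monotonicity: all effort levels agree on which of two contests is harder. With finitely many agents the cutoff is random, and strong and weak agents generally disagree. We show that the finite model is characterized by the \emph{direction} of their disagreement.

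Offer an agent a choice between facing one more rival and running some risk that one prize is withdrawn. Our main axiom, Single Crossing, says that if she prefers the rival, then so does anyone who exerts more effort. It says the same of a choice between a sure and a random number of prizes. Two further axioms concern entry and exit. An entrant does harm, but no more than the loss of a prize would; and the withdrawal of a random rival is worth what it would be worth if vacated prizes were passed down a waiting list. Each instance of Single Crossing involves three contests and two effort levels, and no axiom refers to the joint distribution of different agents' outcomes.

Theorem \ref{thm-char} shows that, when contests of every finite size are allowed, these axioms and continuity hold exactly for the continuous tournaments with independent performances and the monotone likelihood ratio property (MLRP). Theorem \ref{thm-add} adds invariance to common shifts of effort and the requirement that effort matters. It obtains the additive model with log-concave noise.

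A characterization that uses arbitrarily large contests need not say anything about a given population. Theorem \ref{thm-finite} therefore assumes the axioms only for contests with at most $N$ agents. For any compact interval of efforts it constructs one tournament, not necessarily with MLRP, that matches every $n$-agent contest to within $C^n(\log N)^2/N$. The constant depends on neither the CSF nor the interval. The error is $O(1/N)$ if the number of effort levels, or the number of distinguishable grades of strength, is bounded. Theorem \ref{thm-lower} shows that this order is optimal already for $n=4$. The bounds grow exponentially in $n$, so they are informative about contests that are small relative to the population.

The proofs treat an agent's rank against a fixed set of rivals as her performance. For two effort levels this produces a concave polygon. Single Crossing implies that a new rival can lower the polygon only by cutting its corners, and the resulting loss of area is tiny. An identity for expected ranks prevents the polygon from rising. So it hardly depends on who the rivals are, and it reveals the noise.

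Earlier axiomatic work on finite contests concentrates on the Tullock family and its relatives. \citet{cr98} allow for asymmetries and \citet{yu} for head starts, while \citet{lw} and \citet{vesperoni} consider rankings. The multi-prize lottery of \citet{cr96} is a tournament with one particular noise distribution \citep{fl}. In the theory of stochastic choice, \citet{bm} and \citet{falmagne} characterize random utility with arbitrary dependence by inclusion--exclusion inequalities of all orders. Here those inequalities are a consequence of the axioms. \citet{st} give a necessary condition for independent random utility, and \citet{suck} studies such representations for binary choice. As in \citet{yellott}, we rely on being able to replicate a contestant. Theorem \ref{thm-finite} is in the spirit of the finite de Finetti theorem of \citet{df}, whose comparison of sampling with and without replacement we use. Their conclusion is a mixture of independent models, whereas Single Crossing delivers a single one.

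\section{Contest success functions}

Let $E\subseteq\RR$ be the set of effort levels, and let $N\in\{2,3,\ldots\}\cup\{\infty\}$ bound the number of agents in a contest. A \emph{field} $m$ is a finite multiset of efforts and $|m|$ is its size. We write $\fl{f_1,\ldots,f_n}$ for the field with the listed members, $\lambda\fl{f}$ for $\lambda$ copies of $f$, and $m+m'$ for the union of two fields. The fields $m+f$ and $m-f$ have one more and one fewer copy of $f$. Sums over a field count multiplicities.

The number $W_k(e,m)$ is the probability that an agent with effort $e$ wins one of $k$ identical prizes when her rivals form the field $m$.

\begin{definition}
A CSF assigns a number $W_k(e,m)\in[0,1]$ to every integer $k$, every $e\in E$ and every field with $|m|<N$. It equals $0$ for $k\le 0$, equals $1$ for $k>|m|$, and satisfies
\begin{equation}\label{eq-clear}
\sum_{e\in m}W_k(e,m-e)=k\qquad\text{whenever }0\le k\le|m|\le N.
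\end{equation}
\end{definition}

Equation (\ref{eq-clear}) says that all prizes are awarded. Anonymity is built into the notation. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and universal, and may change from line to line.

\section{Tournaments}

\begin{definition}
Let $F=\{F_e\}_{e\in E}$ be a family of continuous cdfs. Let each agent draw a performance independently from the cdf of her effort, and let $W^F_k(e,m)$ be the probability that fewer than $k$ members of $m$ outperform the agent with effort $e$. The CSF $W^F$ is a \emph{tournament}. It is a \emph{monotone tournament} if $F$ can be chosen so that:
\begin{enumerate}
\item $F_e(x)$ is continuous in $e$ for each $x$.
\item (MLRP) For $e<f$, the cdfs $F_e,F_f$ have densities $g_e,g_f$ with respect to a common measure such that $g_f(x')g_e(x)\ge g_f(x)g_e(x')$ whenever $x<x'$.
\end{enumerate}
\end{definition}

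The \emph{curve of $(e,f)$} is the curve in the unit square traced by $(1-F_e(x),1-F_f(x))$ for $x\in[-\infty,\infty]$. This is the ROC curve of signal detection, and we use two standard facts about it. The area under it is the probability that $f$ beats $e$ \citep{bamber}. MLRP holds exactly when it is concave for all $e<f$, an initial vertical segment being allowed.

Let $x^F_e(u)$ solve $1-F_e(x)=u$; the solution is unique for almost every $u$. For two families $F,G$, the area between their curves of $(e,f)$ is
\[
\delta_{ef}(F,G)=\int_0^1\left|F_f(x_e^F(u))-G_f(x_e^G(u))\right|du .
\]
Give each agent an independent uniform draw $u$ and use it to generate her performance in both families. Then $\delta_{ef}(F,G)$ is the probability that the two families order an $e$-agent and an $f$-agent differently. Hence $\delta_{ef}=\delta_{fe}$, $\delta_{ee}=0$, and
\begin{equation}\label{eq-couple}
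|W^F_k(e,m)-W^G_k(e,m)|\le\sum_{f\in m}\delta_{ef}(F,G).
\end{equation}
Changing one cdf at a time gives $\delta_{ef}(F,G)\le\|F_e-G_e\|_\infty+\|F_f-G_f\|_\infty$. Thus winning probabilities are continuous under uniform convergence of the cdfs.

\begin{remark}\label{rem-unique}
The curves determine $W^F$ by (\ref{eq-couple}). Conversely, if $X_f$ has cdf $F_f$, then the numbers $W_1^F(f,n\fl e)$ are the moments of $F_e(X_f)$. So when $N=\infty$ the CSF determines the law of $F_e(X_f)$, and with it the curve of $(e,f)$.
\end{remark}

\subsection{Characterization}

Each axiom is imposed whenever all the fields in it have fewer than $N$ members. For a contest $\gamma=(m,k)$ write $W(e,\gamma)=W_k(e,m)$.

\bigskip
\noindent\textbf{Continuity:} $W_k(e,\fl{f_1,\ldots,f_n})$ is continuous in $(e,f_1,\ldots,f_n)$.

\medskip
\noindent\textbf{Entry Monotonicity:} $W_{k-1}(e,m)\le W_k(e,m+f)\le W_k(e,m)$.

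\medskip
\noindent\textbf{Consistency:} For $1\le k\le n=|m|$,
\[
\frac1n\sum_{f\in m}W_k(e,m-f)=\Big(1-\frac kn\Big)W_k(e,m)+\frac kn\,W_{k+1}(e,m).
\]

\noindent\textbf{Single Crossing:} Let $(\gamma^-,\gamma,\gamma^+)$ be either
\begin{enumerate}
\item[(i)] $((m,k-1),\,(m+f,k),\,(m,k))$, or
\item[(ii)] $((m,j),\,(m,k),\,(m,l))$ with $j<k<l$.
\end{enumerate}
For $e<e'$ and $\alpha\in[0,1]$, if $W(e,\gamma)>\alpha W(e,\gamma^-)+(1-\alpha)W(e,\gamma^+)$, then $W(e',\gamma)\ge\alpha W(e',\gamma^-)+(1-\alpha)W(e',\gamma^+)$.

\bigskip

To interpret Consistency, think of the agent who just missed a prize. Of her $n$ rivals $k$ are winners, so a random withdrawal frees a prize for her with probability $k/n$. Single Crossing says that on these triples of contests stronger agents are more risk averse, in the sense of \citet{yaari}.

Put $w^-(e)=W(e,\gamma)-W(e,\gamma^-)$ and $w^+(e)=W(e,\gamma^+)-W(e,\gamma)$. The premise of Single Crossing reads $\alpha w^-(e)>(1-\alpha)w^+(e)$. When $w^-$ and $w^+$ are non-negative, the axiom for this triple is therefore equivalent to
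\begin{equation}\label{eq-sc}
w^-(e')\,w^+(e)\ge w^-(e)\,w^+(e')\qquad\text{for all }e<e'.
\end{equation}

\begin{theorem}\label{thm-char}
Let $N=\infty$. A CSF is a monotone tournament if and only if it satisfies Continuity, Entry Monotonicity, Consistency and Single Crossing.
\end{theorem}

\begin{proof}
(Necessity) Pointwise convergence of cdfs to a continuous cdf is uniform, which gives Continuity. An entrant raises the number of rivals ahead of an agent by zero or one, which gives Entry Monotonicity. Consistency follows from the interpretation above.

For Single Crossing, let $b_r(x)$ be the probability that exactly $r$ members of $m$ perform above $x$. Then $w^\pm(e)=\int\varphi^\pm dF_e$, where
\[
\text{(i) }\ \varphi^-=b_{k-1}F_f,\quad \varphi^+=b_{k-1}(1-F_f);\qquad
\text{(ii) }\ \varphi^-=\sum_{j\le r<k}b_r,\quad \varphi^+=\sum_{k\le r<l}b_r .
\]
In both cases $\varphi^-(x')\varphi^+(x)\ge\varphi^-(x)\varphi^+(x')$ for $x<x'$. This is clear in (i). In (ii), $b_{r+1}/b_r=\sigma_{r+1}/\sigma_r$, where $\sigma_r$ is the $r$th elementary symmetric polynomial in the rivals' odds $(1-F_f(x))/F_f(x)$. By Newton's inequalities this ratio is non-decreasing in each argument, and probabilities equal to $0$ or $1$ are covered by taking limits. The difference between the two sides of (\ref{eq-sc}) equals
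\[
\iint_{x<x'}\big[\varphi^-(x')\varphi^+(x)-\varphi^-(x)\varphi^+(x')\big]\big[g_{e'}(x')g_e(x)-g_{e'}(x)g_e(x')\big],
\]
where integration is with respect to the common measure; this is the composition formula of \citet{karlin}. Both factors are non-negative.

\bigskip

(Sufficiency) Steps 1--5 use the axioms only up to some finite $N$, so that they can be reused in Section \ref{sec-finite}. Call a field \emph{admissible} if $|m|\le N-2$.

\medskip
\noindent\textbf{Step 1:} We attach a tournament to each admissible field $m$. By Entry Monotonicity the numbers
\[
\pi_r(e,m)=W_{r+1}(e,m)-W_r(e,m),\qquad r=0,\ldots,|m|,
\]
form a probability distribution. Let $F^m_e$ spread the mass $\pi_r(e,m)$ uniformly over $[-r-1,-r]$. In the family $F^m$, the curve of $(e,f)$ is the polygon with vertices $(W_k(e,m),W_k(f,m))$. It is concave for $e<f$ by part (ii) of Single Crossing, so $F^m$ generates a monotone tournament.

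For a field $A$, let $W_k(A,m)$ and $\pi_r(A,m)$ denote the sums over $e\in A$. Entry Monotonicity places $W_k(e,m)$ between $W_{k-1}(e,m-e)$ and $W_k(e,m-e)$ for $e\in m$. Summing and using (\ref{eq-clear}),
\begin{equation}\label{eq-near}
k-1\le W_k(m,m)\le k\quad(0\le k\le|m|+1),\qquad\text{and so}\qquad\pi_r(m,m)\le2 .
\end{equation}

Consider an urn with $|m|$ balls, of which $r$ are red with probability $\pi_r(e,m)$. Consistency says that after a random ball is removed, the number of red balls has law $\frac1{|m|}\sum_{f\in m}\pi_\cdot(e,m-f)$. Iterating, if $m'$ is a uniformly drawn subfield of size $n$, then
\begin{equation}\label{eq-urn}
\EE\,W_k(e,m')=\sum_r\pi_r(e,m)\,H_r ,
\end{equation}
where $H_r$ is the probability that $n$ draws without replacement from $|m|$ balls, $r$ of them red, contain fewer than $k$ red balls. The case $n=k=1$ gives $\sum_r r\,\pi_r(e,m)=\sum_{f\in m}W_1(f,\fl e)$.

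Define the error that $F^m$ makes in predicting a duel,
\[
\Delta^m(e,f)=\sum_r\pi_r(e,m)\frac{W_r(f,m)+W_{r+1}(f,m)}2-W_1(f,\fl e),
\]
and let $\Delta^m(A,B)$ be its sum over $e\in A$ and $f\in B$. This error is antisymmetric, so $\Delta^m(A,A)=0$. By (\ref{eq-near}), the average of $W_r(m,m)$ and $W_{r+1}(m,m)$ is within $1/2$ of $r$. The formula for $\sum_r r\,\pi_r(e,m)$ now yields
\begin{equation}\label{eq-mean}
|\Delta^m(A,B)|=|\Delta^m(A,m)|\le|A|/2\qquad\text{whenever }m=A+B.
\end{equation}

\medskip
\noindent\textbf{Step 2:} We show that an entrant can barely lower a curve. Let $A,B$ be non-empty fields with $A+B\subseteq m$ and $A<B$, meaning that every effort in $A$ is below every effort in $B$. Put $V_k=(W_k(A,m),W_k(B,m))$ for $0\le k\le|m|+1$. Let $P^m$ be the part of $[0,|A|]\times[0,|B|]$ under the polygon through these points. Its area is $\Delta^m(A,B)$ plus a term that does not depend on $m$. We claim that if $m+g$ is admissible, then
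\begin{equation}\label{eq-corner}
\operatorname{area}(P^m\setminus P^{m+g})\le2 .
\end{equation}

Inequality (\ref{eq-sc}) can be summed over $e\in A$ and $e'\in B$, so it holds with $A,B$ in place of $e,e'$. By part (ii), the non-zero edges $z_r=V_{r+1}-V_r$ turn clockwise as $r$ grows. By (\ref{eq-near}) they lie in the triangle $\{(x,y)\ge0:x+y\le2\}$, which has area $2$. The triangles with vertices $0,z_{k-1},z_k$ therefore have disjoint interiors and total area at most $2$.

Let $V'_k$ be the vertices for the field $m+g$. For $1\le k\le|m|+1$, Entry Monotonicity puts $V'_k$ in the rectangle with corners $V_{k-1}$ and $V_k$. Part (i) puts it on or above the diagonal joining these corners. So some point $Y_k$ of the edge $[V_{k-1},V_k]$ lies weakly below and weakly to the right of $V'_k$. It follows that $P^{m+g}$ contains the region under the polygon $V_0,Y_1,\ldots,Y_{|m|+1},V_{|m|+1}$. That region is $P^m$ with the corners $Y_kV_kY_{k+1}$ cut off. The $k$th corner has no more area than the triangle $0,z_{k-1},z_k$, which proves (\ref{eq-corner}).

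\medskip
\noindent\textbf{Step 3:} Let $e\ne f$, and let the admissible fields $m,m'$ each contain at least $\lambda\ge1$ copies of $e$ and $\mu\ge1$ copies of $f$. We claim that
\begin{equation}\label{eq-key}
|\Delta^m(e,f)|\le\frac{11N}{\lambda\mu}\qquad\text{and}\qquad\delta_{ef}(F^m,F^{m'})\le\frac{34N}{\lambda\mu}.
\end{equation}

First take any $A<B$ with $A+B\subseteq m$. Apply (\ref{eq-mean}) to the field $A+B$, and then add the other members of $m$ one at a time, using (\ref{eq-corner}). This gives
\begin{equation}\label{eq-low}
\Delta^m(A,B)\ge-|A|/2-2(|m|-|A|-|B|)\ge-2N .
\end{equation}
Assume without loss that $e<f$. Split $m$ in increasing order of effort as $m_1+A+m_2+B+m_3$, where $A$ and $B$ consist of all the copies of $e$ and of $f$. By (\ref{eq-mean}), $\Delta^m(m_1+A,\,m_2+B+m_3)\le N/2$. The left-hand side is the sum of $\Delta^m(A,B)$ and five other terms, each at least $-2N$ by (\ref{eq-low}). Hence $-2N\le\Delta^m(A,B)\le11N$, which proves the first inequality in (\ref{eq-key}).

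Now take $A=\lambda\fl e$, $B=\mu\fl f$ and $m_0=A+B$. The area of the symmetric difference of $P^{m_0}$ and $P^m$ is
\[
\lambda\mu\,\delta_{ef}(F^{m_0},F^m)=2\operatorname{area}(P^{m_0}\setminus P^m)+\Delta^m(A,B)-\Delta^{m_0}(A,B)\le4N+11N+2N .
\]
The same bound holds for $m'$, and the triangle inequality finishes the step.

\medskip
\noindent\textbf{Step 4:} We pass from curves to contests. Let $D\subseteq E$, let $F$ be a family of continuous cdfs, and let $\varepsilon>0$. Suppose that for all distinct $e,f\in D$ there are an integer $\lambda\ge1$ and an admissible field $m$ with at least $\lambda$ copies of each of $e$ and $f$ such that
\[
N/\lambda^2\le\varepsilon\qquad\text{and}\qquad\delta_{ef}(F,F^m)\le\varepsilon .
\]
We claim that for all $k$, all $1\le n<N$ and all $e,f_1,\ldots,f_n\in D$,
\begin{equation}\label{eq-small}
|W_k(e,\fl{f_1,\ldots,f_n})-W^F_k(e,\fl{f_1,\ldots,f_n})|\le C^n(\varepsilon+1/N).
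\end{equation}

We may assume $N\ge4n+4$, since otherwise the bound exceeds one for a suitable $C$. Then $L=\lfloor(N-2)/(2n+1)\rfloor\ge N/(4n+2)$. For $S\subseteq\{1,\ldots,n\}$ consider the admissible field
\[
m_S=L\fl e+\sum_{i=1}^nL\fl{f_i}+\sum_{i\in S}L\fl{f_i},
\]
whose size $M$ is at least $N/4$. Draw $n$ rivals from $m_S$ uniformly with replacement. Let $\beta(t)$ be the probability that a binomial variable with parameters $n,t$ is less than $k$; this function is $n$-Lipschitz.

Sampling with and without replacement differ by at most $n^2/M$ in total variation. So by (\ref{eq-urn}), the expected value of $W_k(e,\cdot)$ against the sample is within $2n^2/M$ of $\sum_r\pi_r(e,m_S)\beta(r/M)$. In the tournament of $F^{m_S}$, a performance in $[-r-1,-r]$ is beaten by a randomly drawn rival with probability within $1/M$ of $r/M$, by (\ref{eq-near}). The expected winning probability in that tournament is thus within $n/M$ of the same sum. Finally, (\ref{eq-key}) gives $\delta_{ef_i}(F,F^{m_S})\le35\varepsilon+34N/L^2$.

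Write $Z(g_1,\ldots,g_n)$ for the value of $W_k-W^F_k$ at $(e,\fl{g_1,\ldots,g_n})$. These estimates and (\ref{eq-couple}) show that the expectation of $Z$ under the sample is $O(n\varepsilon+n^3/N)$ in absolute value. Let $\nu_S$ be the counting measure of $m_S$ divided by $L$; its mass is at most $2n+1$. Since $Z$ is symmetric, the polarization identity gives
\[
n!\,Z(f_1,\ldots,f_n)=\sum_S(-1)^{n-|S|}\int Z\,d\nu_S^{\otimes n}.
\]
As $2^n(2n+1)^n/n!\le C^n$, inequality (\ref{eq-small}) follows.

\medskip
\noindent\textbf{Step 5:} Let $D$ have $d$ elements. If $N\ge2d+2$, let $m^*$ consist of $\lambda=\lfloor(N-2)/d\rfloor\ge N/(2d)$ copies of each. Step 4 applies to $F=F^{m^*}$ with $\varepsilon=4d^2/N$. So there is a monotone tournament $W^F$ with
\begin{equation}\label{eq-d}
|W_k(e,m)-W^F_k(e,m)|\le C^{|m|}d^2/N
\end{equation}
for all contests with efforts in $D$. If $N<2d+2$, any monotone tournament satisfies (\ref{eq-d}) for a suitable $C$.

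\medskip
\noindent\textbf{Step 6:} Now let the population be unbounded. Take a dense sequence $e_1,e_2,\ldots$ in $E$, with repetitions if $E$ is finite. Let $F^{(j)}$ be the family from Step 5 for $D=\{e_1,\ldots,e_j\}$ and $N=j^3$. Transform performances in $F^{(j)}$ by the non-decreasing map $\sum_i2^{-i}F^{(j)}_{e_i}$. This preserves the curves of all pairs from the sequence and makes $F^{(j)}_{e_i}$ a $2^i$-Lipschitz cdf on $[0,1]$.

By the Arzel\`a--Ascoli theorem, along a subsequence each $F^{(j)}_{e_i}$ converges uniformly to a continuous cdf $F_{e_i}$. Concavity of the curves survives in the limit. By (\ref{eq-d}), the limit family represents $W$ on the dense sequence.

A concave curve whose greatest height above the diagonal is $h$ encloses an area of at least $h/2$ with the diagonal. Hence, for $e,f$ in the sequence,
\begin{equation}\label{eq-sup}
\|F_e-F_f\|_\infty\le2\,|W_1(f,\fl e)-1/2| .
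\end{equation}
By Continuity, $e\mapsto F_e$ extends to a map on $E$ that is continuous in the uniform norm. The extension has concave curves and represents $W$.
\end{proof}

\section{Bounded populations}\label{sec-finite}

\subsection{Approximation}

The bound (\ref{eq-d}) deteriorates with the number of effort levels. To analyze equilibrium one needs a single tournament that is accurate at every deviation, and typically there is a continuum of those.

Suppose that $E$ is a non-degenerate compact interval and that $W$ is continuous. Put $a_0=\min E$, and let $a_{i+1}$ be the largest effort $f$ with $W_1(f,\fl{a_i})\le5/8$. By uniform continuity this sequence reaches $\max E$ after a finite number $J$ of steps. We call $J$ the \emph{depth} of $W$; it counts the grades of strength that duels distinguish. Note that $W_1(a_{i+1},\fl{a_i})=5/8$ whenever $i+1<J$.

\begin{theorem}\label{thm-finite}
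There is a universal constant $C$ with the following property. Let $N<\infty$, and let $W$ satisfy Continuity, Entry Monotonicity, Consistency and Single Crossing.
\begin{enumerate}
\item If $E$ has $d$ elements, there is a monotone tournament $W^F$ such that, for all $e,m,k$,
\[
|W_k(e,m)-W_k^F(e,m)|\le C^{|m|}\,\frac{d^2}N .
\]
\item If $E$ is a non-degenerate compact interval and $W$ has depth $J$, there is a tournament $W^F$, not necessarily monotone, such that, for all $e,m,k$,
\[
|W_k(e,m)-W_k^F(e,m)|\le C^{|m|}\,\frac{\min\{J,\log N\}^2}N .
\]
\end{enumerate}
\end{theorem}

The idea of the second part is to measure a performance by the expected number of the efforts $a_0,\ldots,a_J$ that it beats. The next lemma shows that only nearby $a_i$ matter and that this scale is fine enough.

\begin{lemma}\label{lem}
Let $F$ be a family of continuous cdfs with MLRP, and let $\eta>0$.
\begin{enumerate}
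\item If $e<f$ and $f$ beats $e$ with probability at least $1/2+\eta$, then
$(1+\eta)F_f(1-F_e)\le F_e(1-F_f)$.
\item If $e_0<\cdots<e_j$ and each effort beats the previous one with probability at least $1/2+\eta$, then $e_0$ beats $e_j$ with probability at most $2(1+\eta)^{-j/2}$.
\item If $a\le e\le b$ and $b$ beats $a$ with probability at most $11/16$, then $dF_e\le7(dF_a+dF_b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The height of the curve of $(e,f)$ above the diagonal is concave and non-negative, and its integral is at least $\eta$. So at the abscissa $t$ it is at least $\eta t(1-t)$. Thus $F_e-F_f\ge\eta F_e(1-F_e)\ge\eta F_f(1-F_e)$, which is part 1.

For $a\le b$, choose $x_0$ with $F_b(x_0)=1-F_a(x_0)=:s$. Then $a$ beats $b$ with probability at most $2s$. In part 2, take $a=e_0$ and $b=e_j$. If $s>0$, all the values $F_{e_i}(x_0)$ lie in $(0,1)$, and multiplying the inequalities of part 1 gives $s^2\le(1+\eta)^{-j}$.

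In part 3 we have $s\ge5/32>1/7$. By MLRP, $s\,dF_e\le(1-F_e(x_0))\,dF_a$ below $x_0$ and $s\,dF_e\le F_e(x_0)\,dF_b$ above $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-finite}]
Part 1 is (\ref{eq-d}). For part 2, let $\ell_0=O(\log N)$ be the least integer with $2(17/16)^{-(\ell_0-1)/2}\le1/N$, and put $\ell=\min\{J,\ell_0\}$. We may assume that $\ell^2/N$ is below a small universal constant, since otherwise the claim is trivial. Then
\[
\lambda=\lfloor(N-2)/4\rfloor\ge cN\qquad\text{and}\qquad\mu=\lfloor\lambda/(2\ell+1)\rfloor\ge cN/\ell .
\]
For $e\in E$, let $i(e)$ be the largest $i<J$ with $a_i\le e$, and define
\[
I(e)=\{i\in\{0,\ldots,J\}:|i-i(e)|\le\ell\},\qquad m(e)=\lambda\fl e+\sum_{i\in I(e)}\mu\fl{a_i}.
\]
Every field $m(e)+m(f)$ is admissible.

\medskip
\noindent\textbf{Step 1:} Let $m$ be an admissible field containing $m(e)$. By (\ref{eq-key}), if $i,i+1\in I(e)$ then $|\Delta^m(a_i,a_{i+1})|\le11N/\mu^2\le1/16$. So in $F^m$ the effort $a_{i+1}$ beats $a_i$ with probability at most $11/16$, and with probability at least $9/16$ if $i+1<J$. This has two consequences.

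\begin{enumerate}
\item[(a)] If $i>\max I(e)$, then $e$ beats $a_i$ in $F^m$ with probability at most $1/N$. If $i<\min I(e)$, then $a_i$ beats $e$ with probability at most $1/N$. Indeed, in either case $\ell=\ell_0$, and at least $\ell-1$ steps within $I(e)$, each won with probability at least $9/16$, separate $e$ from $a_i$. Apply part 2 of Lemma \ref{lem} and first-order stochastic dominance.

\item[(b)] For a set of indices $I\supseteq I(e)$ put
\[
T_{m,I}(x)=\min I+\sum_{i\in I}F^m_{a_i}(x).
\]
If $X$ has cdf $F^m_e$, then $T_{m,I}(X)$ has a density bounded by $7$. Indeed, $dF^m_e\le7\,dT_{m,I}$ by part 3 of the lemma, and a continuous non-decreasing function $T$ carries the measure $dT$ to Lebesgue measure on its range.
\end{enumerate}

\noindent\textbf{Step 2:} Write $x^m_e$ for $x^{F^m}_e$, and define
\[
Q_e(u)=T_{m(e),I(e)}\big(x^{m(e)}_e(u)\big).
\]
Let $F_e$ be the cdf of $Q_e(U)$ for a uniform $U$. It is continuous by (b), and $x^F_e=Q_e$ almost everywhere. Fix $e<f$ and let $m=m(e)+m(f)$. By Step 4 in the proof of Theorem \ref{thm-char}, it is enough to show that $\delta_{ef}(F,F^m)=O(\ell^2/N)$.

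\medskip
\underline{Case 1 -- $I(e)$ and $I(f)$ are disjoint}: Here $Q_e\le\max I(e)+1\le\min I(f)\le Q_f$, so in $F$ the effort $f$ beats $e$ almost surely. Since $f\ge a_{i(f)}$ and $i(f)>\max I(e)$, (a) shows that in $F^m$ it loses with probability at most $1/N$. Hence $\delta_{ef}(F,F^m)\le1/N$.

\medskip
\underline{Case 2 -- $I(e)$ and $I(f)$ intersect}: Their union $I$ is an interval of at most $4\ell+2$ indices. For $g\in\{e,f\}$ let $\tilde Q_g(u)=T_{m,I}(x^m_g(u))$. By (b), applying $T_{m,I}$ almost surely creates no tie. So $\tilde Q_e$ and $\tilde Q_f$ order the two agents as $F^m$ does. Comparing the sums term by term, with (\ref{eq-key}) for $i\in I(g)$ and (a) for the other indices,
\[
\int_0^1|Q_g-\tilde Q_g|\,du\le\sum_{i\in I(g)}\delta_{ga_i}(F^{m(g)},F^m)+\frac{|I|}N\le(2\ell+1)\frac{34N}{\lambda\mu}+\frac{4\ell+2}N=O(\ell^2/N).
\]
Replace $\tilde Q_e$ by $Q_e$, and then $\tilde Q_f$ by $Q_f$. A replacement changes the order only if the other agent's performance lies between the old and the new value. That performance is independent and has density at most $7$. So each replacement changes the order with probability $O(\ell^2/N)$.
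\end{proof}

\subsection{Optimality of the rate}

\begin{theorem}\label{thm-lower}
There is $c>0$ such that for every finite $N\ge4$ some CSF $W$ on $E=[0,1]$ satisfies the four axioms, has depth at most $2$, and differs from every tournament by at least $c/N$ in some contest with at most four agents and efforts in $\{0,1\}$.
\end{theorem}

Thus both parts of Theorem \ref{thm-finite} have the right order in $N$ when $d$ or $J$ is bounded. We do not know whether the logarithmic factor is needed when the depth is unbounded.

\begin{proof}
Let $W^0$ be the tournament with $F_e(x)=(1-e)x+ex^2$ on $[0,1]$. Let $W^1$ be the tournament obtained when $x^2$ is replaced by its chord on $[1/2,3/4]$. Put
\[
W=W^0+\varepsilon(W^0-W^1),
\]
where $\varepsilon$ is a small universal multiple of $1/N$. All three functions are affine in each effort. Condition (\ref{eq-clear}), Continuity and Consistency are preserved by affine combinations.

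\medskip
\noindent\textbf{Step 1:} Let $n=|m|$ and $0\le r\le n$. Let $q^i$ be the probability under $W^i$ that exactly $r$ members of $m$ are ahead of the $e$-agent and that an entrant $f$ is on a specified side of her. We claim that $|q^0-q^1|\le Cq^0$. By affinity we may assume that all efforts are $0$ or $1$.

Under $W^0$, an agent with effort $0$ makes one uniform draw, and an agent with effort $1$ takes the better of two. Therefore $q^0\ge\int_0^1b_r(x)x^3(1-x)\,dx$. The rivals make $M\le2n$ draws in total. Whatever their order, some position of a further uniform draw $x$ among them leaves exactly $r$ rivals ahead. This position has probability $1/(M+1)$, and it has $\rho\ge r$ draws above it and $M-\rho\ge n-r$ below it. Given the position, $x$ has the Beta$(M-\rho+1,\rho+1)$ law. Hence
\[
q^0\ge\frac{(r+1)(n-r+1)^3}{(2n+5)^5}.
\]

The two tournaments differ only at performances in $[1/2,3/4]$. So $|q^0-q^1|$ is at most the larger of the two probabilities that the agent performs in this interval with $r$ rivals ahead. On the interval all densities lie in $[1,3/2]$, so for $n\ge1$ these probabilities are at most $3/n$ by (\ref{eq-near}). This proves the claim when $n/8\le r\le7n/8$, the case $n=0$ being trivial. For other $r$, note that a performance in the interval is beaten by each rival with probability in $[1/4,3/4]$. Hoeffding's inequality then gives $|q^0-q^1|\le\exp(-n/32)\le Cq^0$.

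The differences in Entry Monotonicity, the numbers $\pi_r$ and the numbers $w^\pm$ are sums of such probabilities. Their values under $W$ are thus within a factor $1\pm C\varepsilon$ of their values under $W^0$. In particular, $W$ is a CSF and satisfies Entry Monotonicity.

\medskip
\noindent\textbf{Step 2:} We show that $W^0$ satisfies (\ref{eq-sc}) with room to spare. Take a triple for which neither $\varphi^-$ nor $\varphi^+$ vanishes identically; for the others both sides of (\ref{eq-sc}) are zero, also under $W$. The odds of a rival $f$ are
\[
\frac{1-F_f(x)}{F_f(x)}=\frac{1-x}x\cdot\frac{1+fx}{1-f+fx},
\]
and the last factor is non-increasing in $x$. The ratio $\sigma_{r+1}/\sigma_r$ is monotone and homogeneous of degree one. It follows, for triples of both kinds, that $\varphi^+(x)=\varphi^-(x)\frac{1-x}x\psi(x)$ with $\psi$ non-increasing. Let $\EE$ refer to the density proportional to $\varphi^-$, and put $\bar x=\EE x$. Under $W^0$,
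\[
\frac{w^-(1)}{w^-(0)}=2\bar x,\qquad
\frac{w^+(1)}{w^+(0)}=\frac{2\,\EE[(1-x)\psi]}{\EE[\psi\,(1-x)/x]}\le\frac{2(1-\bar x)}{\EE[(1-x)/x]},
\]
where the inequality holds because weighting a distribution by $\psi$ cannot raise its mean.

Now let $M=2N$. The function $\varphi^-$ is a non-negative combination of the polynomials $x^{M-\rho}(1-x)^\rho$, with $\rho<M$ because $\varphi^-(0)=0$. Under the corresponding Beta law, whose mean we denote by $\bar x_\rho$, the expectation of $(1-x)/x$ is
\[
\frac{\rho+1}{M-\rho}\ge\Big(1+\frac1M\Big)\frac{1-\bar x_\rho}{\bar x_\rho}.
\]
By Jensen's inequality, $\EE[(1-x)/x]\ge(1+1/M)(1-\bar x)/\bar x$. So under $W^0$,
\[
w^-(1)\,w^+(0)\ge\Big(1+\frac1{2N}\Big)w^-(0)\,w^+(1).
\]
Together with Step 1, this shows that $W$ satisfies (\ref{eq-sc}) for the efforts $0$ and $1$ if $N\varepsilon$ is small enough. For general $e<e'$, the difference between the two sides of (\ref{eq-sc}) is $e'-e$ times the difference for $0$ and $1$. So Single Crossing holds. Also $W_1(f,\fl e)=1/2+(f-e)(1/6+O(\varepsilon))$, so the depth is at most $2$.

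\medskip
\noindent\textbf{Step 3:} Define
\[
\Psi(W)=W_1(0,\fl{1,1})-2W_1(0,\fl{1,0,0})+1/5 .
\]
Every tournament has $\Psi(W^G)=\int(G_1-G_0^2)^2\,dG_0\ge0$. Moreover $\Psi(W^0)=0$, and $\Psi(W^1)$ is a positive constant. Thus $\Psi(W)=-\varepsilon\Psi(W^1)$, and $W$ differs from $W^G$ by at least $\varepsilon\Psi(W^1)/3$ in one of these two contests.
\end{proof}

\section{Additive noise}

We return to unbounded populations and take $E=(0,\infty)$. Let $m\dotplus a$ be the field obtained by adding $a$ to every effort in $m$. The first property below is the finite version of an axiom of \citet{ac}.

\bigskip
\noindent\textbf{Invariance to Common Shifts:} $W_k(e+a,m\dotplus a)=W_k(e,m)$ for all $a>0$.

\medskip
\noindent\textbf{Non-triviality:} $W_1(f,\fl e)\ne1/2$ for some $e,f$.

\begin{theorem}\label{thm-add}
Let $N=\infty$ and $E=(0,\infty)$. A CSF is a tournament with $F_e(x)=\Phi(x-e)$ for some cdf $\Phi$ with a log-concave density if and only if it satisfies Continuity, Entry Monotonicity, Consistency, Single Crossing, Invariance to Common Shifts and Non-triviality.
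\end{theorem}

\begin{proof}
(Necessity) The translates of a density have MLRP exactly when it is log-concave \citep{karlin}. So Theorem \ref{thm-char} gives the first four axioms, and the other two are immediate.

\bigskip

(Sufficiency) By shift invariance $W$ extends to $E=\RR$, and the axioms are preserved. Theorem \ref{thm-char} gives a monotone representation $F$. By Remark \ref{rem-unique}, the curve of $(e,f)$ depends only on $f-e$.

We have $W_1(a,\fl0)>1/2$ for every $a>0$. Otherwise (\ref{eq-sup}) would give $F_{e+a}=F_e$ for all $e$, and since $F_e$ is monotone in $e$, Non-triviality would fail.

Call $x$ \emph{interior} if $F_e(x)\in(0,1)$ for some $e$. At any other $x$, continuity in $e$ forces the values $F_e(x)$ to be all $0$ or all $1$. At an interior $x$, part 1 of Lemma \ref{lem} shows that $e\mapsto F_e(x)$ falls from $1$ to $0$, and falls strictly while it is in $(0,1)$. So there is a unique effort $\tau(x)$ with $F_{\tau(x)}(x)=1/2$. The map $\tau$ is non-decreasing, and it is onto $\RR$ because every $F_e$ has a median.

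Let $\Phi(z)$ be the value of $F_0$ at a median of $F_z$. The choice of median does not matter, because the curve of two efforts, being concave, can be horizontal or vertical only along the sides of the square. The curves of $(\tau(x),e)$ and $(\tau(x)-e,0)$ coincide, so
\[
F_e(x)=\Phi(\tau(x)-e)\qquad\text{for all $e$ and all interior $x$.}
\]
Hence $\Phi$ is non-decreasing and takes every value in $(0,1)$, which makes it a continuous cdf. The family $\{\Phi(\cdot-e)\}$ has the same curves as $F$. It therefore represents $W$ and has MLRP.

By MLRP, for each $h>0$ the translates of the density $[\Phi(x+h)-\Phi(x)]/h$ also have MLRP, so this density is log-concave. Let $h\downarrow0$. A weak limit of log-concave laws on the line is either a point mass or has a log-concave density \citep{borell}, and $\Phi$ is continuous.
\end{proof}

\section{Applications}

\subsection{The continuum limit}

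Take a monotone tournament with strictly increasing cdfs. Suppose that the counting measures of the fields $m_n$, divided by $n$, converge weakly to a measure $p$, and that $k_n/n\to\kappa\in(0,p(E))$. By the law of large numbers,
\[
W_{k_n}(e,m_n)\to1-F_e(s),\qquad\text{where }\int[1-F_f(s)]\,dp(f)=\kappa .
\]
This is the cutoff form of \citet{ac}, and it satisfies their Co-monotonicity. In the limit, the effect of a mass $t$ of entrants with effort $f$ is undone for every agent by $t(1-F_f(s))$ extra prizes. So all agents trade rivals against prizes at the same rate. Part (i) of Single Crossing asks only that the corresponding finite rate be monotone in own effort.

\subsection{Lotteries with several prizes}

Consistency determines $W_{k+1}$ from $W_k$, so a single-prize CSF has at most one consistent extension. For the Tullock lottery on $E=(0,\infty)$ this is the nested lottery of \citet{cr96}, since that is a tournament \citep{fl}.

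Another natural extension selects each set of $k$ winners with probability proportional to the product of their efforts, as in the sampling design studied by \citet{cdl}. It gives $W_k(e,m)=e/(e+s)$ with $s=\sigma_k(m)/\sigma_{k-1}(m)$. Entry Monotonicity follows from Newton's inequalities. Single Crossing holds because $e'/(e'+s)$ is an increasing concave function of $e/(e+s)$ for $e'>e$. But for $e=2$, $m=\fl{1,1}$ and $k=1$, the two sides of Consistency are $2/3$ and $13/20$. So this extension is not a tournament, and Consistency cannot be dropped from Theorem \ref{thm-char}.

\subsection{Common shocks}

Let $N=\infty$, and suppose that a coin toss decides which of two distinct monotone tournaments is used, as when agents do not know how accurate the jury is. The resulting CSF satisfies Continuity, Entry Monotonicity and Consistency.

It is not a tournament. In a tournament, the numbers $W_1(e,i\fl e+j\fl f)$ are the moments of $(F_e(X_e),F_f(X_e))$. The first coordinate is uniform and the second is almost surely a function of it. By (\ref{eq-couple}), the two tournaments have different such functions for some $e,f$, and their mixture then has none. By Theorem \ref{thm-char}, every such common shock violates Single Crossing. It can therefore be detected from the winning probabilities of two effort levels in three suitably chosen finite contests.

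\end{document}
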